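# A graphical criterion for the identification of causal dynamic networks with confounded noises

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider networks of stable causal linear systems of unrestricted order, with a delay in every feedback loop. The graph is known, its nodes are measured, and hidden confounders may correlate the noises at specified pairs of nodes. We ask when the power spectral density determines all the transfer functions, and we give a graphical criterion that can be checked in polynomial time. Under this criterion a generic network, in the Baire sense among summable impulse responses, is the only one with its spectrum. Moreover, an open dense set of networks is locally identifiable with a Lipschitz bound. The criterion is sufficient for these two properties on every graph. It is also necessary for the second one when no two confounded nodes lie on a common loop, hence on all acyclic graphs. An acyclic graph with $q$ unconfounded pairs can satisfy it with $2q-1$ links, while frequency-by-frequency methods cannot identify more than $q$. There are also graphs on which local identifiability holds on one open set of networks and fails on another, depending on a winding number.

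**Keywords:** Graphical models, dynamic networks, identifiability, confounding

## 1. INTRODUCTION

Many networks in economics, biology and engineering can be observed but not excited. Their links have to be inferred from spontaneous fluctuations, part of which come from unmeasured common causes. Materassi and Salapaka (2014) showed that d-separation governs both causal and non-causal Wiener filters in such networks, even with loops. They closed with two examples in which a transfer function is recovered despite confounding. This raises a general question: on which graphs does the spectrum determine the links?

For static linear models, the half-trek criterion gives a sufficient condition and a necessary one, with a gap between them (Foygel et al., 2012). A complete criterion is known for non-Gaussian noises, where more than second moments can be used (Tramontano et al., 2024). For stochastic processes, Materassi and Salapaka (2020) and Reiter et al. (2024) obtain sufficient conditions by applying static arguments at each frequency. Hochsprung et al. (2025) give sufficient conditions for autoregressions with a specified finite lag structure. Other results assume known excitations (Hendrickx et al., 2019), or a zero pattern in the noise filter (Weerts et al., 2018). The absence of a confounder instead gives a zero in the noise spectrum, which a spectral factor need not inherit.

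In a static model, a pair of uncorrelated noises supplies an instrument to only one of its two equations (Hausman et al., 1987). This article shows that with causal links the pair can serve both. The obstructions are certain exactly determined subsystems, which we call cores. The resulting criterion is sufficient for generic, well-conditioned identification on every graph (Theorem 8). It is necessary and sufficient when no two confounded nodes lie on a common loop (Theorem 10).

Genericity refers to the space of summable impulse responses. For rational networks we obtain local uniqueness on an open dense set, and global uniqueness within compact model classes near a generic network (Corollary 12).

Two classical results anticipate parts of the picture. Spectral factorization identifies a feedback loop with uncorrelated noises (Anderson and Gevers, 1982). In errors-in-variables models, the ambiguity grows with the number of non-minimum-phase zeros (Anderson, 1985). Our genericity condition is a multivariable version of the absence of pseudocontinuation studied by Douglas et al. (1970).

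## NOTATION

- $\mathcal W$: series $\sum_k h_kz^{-k}$ with real coefficients and finite norm $\sum_k|h_k|$
- $\mathcal W^+$: causal elements of $\mathcal W$; such an element is strictly causal if $h_0=0$
- $A^*$: conjugate transpose, so that $A^*(z)=A(1/z)^T$ for matrices over $\mathcal W$
- $A_{X,Y}$: submatrix with rows $X$ and columns $Y$; $A_i$: row $i$
- $1_S$, $1_i$: indicator row vectors
- $\operatorname{wind}f$: winding number of $f$ along the unit circle
- $\operatorname{trdeg}$: transcendence degree

## 2. INTRODUCTORY CONCEPTS AND DEFINITIONS

Section 2.1 states the criterion, Section 2.2 describes the models, and Section 2.3 lists the known facts that we use.

### 2.1 Tight sets and cores in mixed graphs

**Definition 1. (Mixed graph).** A mixed graph $G$ on $V=\{1,\dots,n\}$ has links $p\to i$ and confounding edges $i\leftrightarrow j$ between distinct nodes. Nodes joined by a confounding edge are *siblings*. We write $pa(i)$ for the parents of $i$ and $sib(i)$ for its siblings, and we set

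$$fa(i)=pa(i)\cup\{i\},\qquad sib[S]=S\cup\bigcup_{j\in S}sib(j),\qquad N(i)=V\setminus sib[\{i\}].$$

Two nodes *lie on a common loop* if each is an ancestor of the other.

The noises at $N(i)$ are the potential instruments for node $i$. Let $\lambda(U,X)$ be the largest number of vertex-disjoint directed paths from $U$ to $X$, with paths of length zero allowed.

**Definition 2. (Half-trek condition, tight sets).** For $S\subseteq N(i)$ let

$$d_i(S)=|pa(i)|-\lambda\big(sib[N(i)\setminus S],\,pa(i)\big).$$

The *half-trek condition* holds if $d_i(S)\le|S|$ for all $i$ and $S$. The set $S$ is *tight at $i$* if $d_i(S)=|S|$.

Form an auxiliary graph by adding to the links of $G$ a copy of each $j\in N(i)$, with arcs from that copy to the nodes of $sib[\{j\}]$. By Menger's theorem, the condition at $i$ says that $|pa(i)|$ disjoint paths lead from the copies to $pa(i)$. This is the path requirement of Foygel et al. (2012), without their ordering of the nodes.

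**Definition 3. (Core).** Let $F$ be a set of unordered pairs of distinct non-siblings, and put $F(i)=\{j:\{i,j\}\in F\}$. We call $F$ a *core* if $F(i)$ is tight at $i$ for every $i$.

**Definition 4. (Twins, core criterion).** Nodes $i$ and $j$ are *twins* if $fa(i)=fa(j)$ and $sib(i)=sib(j)$. The twin class of $i$ is denoted by $[i]$. The graph satisfies the *core criterion* if the half-trek condition holds and every pair in every core is a pair of twins.

Distinct twins are parents of each other and are not siblings. Thus, on a graph without two-node loops, the criterion asks for the half-trek condition and no nonempty core.

### 2.2 Generative class of models: Linear Dynamic Graphs with confounded noises

Fix a set of *delayed* links that contains at least one link of every directed cycle.

**Definition 5. (Network).** A network on $G$ is a pair $\theta=(H,\Omega)$ of $n\times n$ matrices such that

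- $H_{ip}\in\mathcal W^+$ is zero unless $p\to i$, and is strictly causal on delayed links;
- $T=(I-H)^{-1}$ has entries in $\mathcal W^+$;
- $\Omega=\Omega^*$ has entries in $\mathcal W$, is positive definite on the unit circle, and satisfies $\Omega_{ij}=0$ for $j\in N(i)$.

The network describes $x=Hx+e$, where $e$ has spectrum $\Omega$. We write

$$\Phi(\theta)=T\Omega T^*,\qquad \Psi=T\Omega$$

for the spectrum of $x$ and the cross-spectrum of $x$ and $e$. The networks form an open subset $\Theta$ of a real Banach space $\mathcal X$. Those with Laurent polynomial entries are dense, and hence so are the rational ones.

**Definition 6. (Identifiability).** A network is *identifiable* if no other element of $\Theta$ has the same spectrum. It is *locally identifiable* if this holds within some neighborhood. It is *well-conditioned* if, for some $c$ and all $\theta_1,\theta_2$ in some neighborhood,

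$$\|\theta_1-\theta_2\|\le c\,\|\Phi(\theta_1)-\Phi(\theta_2)\|. \tag{1}$$

The *parameters* of $(H,\Omega)$ are the entries that are not forced to vanish, with $\Omega_{kl}$ and $\Omega_{lk}$ counted separately when $k\ne l$. Let $m$ be their number. A statement holds *symbolically* if it holds when the parameters are independent indeterminates. It then holds for any algebraically independent complex values.

A *bounded causal function* is the boundary value of a bounded analytic function on $|z|>1$.

**Definition 7. (Transcendental network).** Let $f_1,\dots,f_m$ be the parameters of $(H^*,\Omega)$. A point of $\mathcal X$ is *transcendental* if no nonzero polynomial with bounded causal coefficients vanishes at $(f_1,\dots,f_m)$ almost everywhere on an arc of the unit circle.

Rational networks are not transcendental. They will be reached through the open condition (1).

### 2.3 Facts used in the proofs

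**(F1)** Symbolically, $\operatorname{rank}T_{X,U}=\lambda(U,X)$ (van der Woude, 1991; Hendrickx et al., 2019).

**(F2)** An element of $\mathcal W$ with no zero on the circle is invertible in $\mathcal W$. It equals $z^wf/g^*$, where $w$ is its winding number and $f,g$ are invertible in $\mathcal W^+$. A positive definite matrix $\Omega=\Omega^*$ over $\mathcal W$ equals $SS^*$, with $S$ invertible over $\mathcal W^+$ (Gohberg and Krein, 1958).

**(F3)** Let $\Gamma$ be a square matrix over $\mathcal W$ whose determinant has no zero on the circle. The map sending a strictly causal row vector $u$ to the strictly causal part of $u\Gamma$ is Fredholm, with index $\operatorname{wind}\det\Gamma$ (Gohberg and Krein, 1958).

**(F4)** A bounded analytic function on an annulus $1<|z|<r$ vanishes identically if its boundary values vanish on a subset of the unit circle of positive measure (Luzin–Privalov uniqueness theorem).

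## 3. PRELIMINARY RESULTS

This section contains seven lemmas. The first translates the definitions into linear algebra. Let $R_i(S)$ be the space of vectors that lie in the span of the rows $fa(i)$ of $T$ and vanish on $sib[N(i)\setminus S]$.

**Lemma 1.** The following hold symbolically.

(a) $\dim R_i(S)=1+d_i(S)$.

(b) The half-trek condition holds if and only if every $\Psi_{pa(i),N(i)}$ has full row rank.

(c) Under the half-trek condition, unions and intersections of sets tight at $i$ are tight at $i$.

(d) If a permutation $\pi$ preserves each twin class, then $d_{\pi i}(\pi S)=d_i(S)$.

**Proof.** Write $U=sib[N(i)\setminus S]$.

(a) The span of the rows $fa(i)$ has a basis formed by the rows $pa(i)$ and by $1_i=(I-H)_iT$. Since $i\notin U$, the claim follows from (F1).

(b) The columns $N(i)\setminus S$ of $\Psi$ are combinations of the columns $U$ of $T$. So the rank is at most $|pa(i)|-d_i(S)+|S|$, which proves necessity.

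Conversely, the paths in the auxiliary graph give sets $Y\subseteq N(i)$ and $C$ with $\det T_{pa(i),C}\det\Omega_{C,Y}\ne0$. This is a term of the Cauchy–Binet expansion of $\det\Psi_{pa(i),Y}$. It cannot cancel, because the minors $\det\Omega_{C,Y}$ for different $C$ share no monomial.

(c) By (F1), $|pa(i)|-d_i(S)$ is the dimension of a sum of subspaces indexed by $N(i)\setminus S$. Hence $|S|-d_i(S)$ is submodular. It is also nonnegative, so its zeros are closed under union and intersection.

(d) The space $R_i(S)$ is isomorphic to the left kernel of $(I-H)_{V\setminus U,\,V\setminus fa(i)}$. Multiplying the rows by new indeterminates makes all nonzero entries algebraically independent. So the dimension depends only on $fa(i)$ and on the row patterns $fa(v)$, $v\notin U$. The permutation $\pi$ preserves the sibling relation and satisfies $fa(\pi v)=fa(v)$, so it leaves these data unchanged. $\square$

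The next lemma shows that transcendental networks are typical, in category and in measure. Its proof uses a finite-dimensional probe, in the manner of Hunt et al. (1992).

**Lemma 2.** The transcendental points form a dense $G_\delta$ subset of $\mathcal X$. This subset has probability one if the free Laurent coefficients are independent Gaussians with absolutely summable means, and with summable standard deviations that are at least $c\rho^{|k|}$ at lag $k$, for some $c,\rho>0$.

**Proof.** Fix an arc $J$ with rational endpoints and an integer $r$. Consider the points that satisfy on $J$ a relation of degree at most $r$ whose coefficients are bounded by one, with some coefficient reaching modulus $1/r$ on $|z|=2$. This set is closed, by weak-* compactness of the unit ball of bounded causal functions. These countably many sets cover exactly the non-transcendental points.

Choose distinct real numbers $p_{st}>1$, for $1\le s\le m$ and $0\le t\le m$, and put
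$$\varphi_{st}(z)=z\exp\big(1/(p_{st}-z)\big).$$
These functions satisfy no nonzero relation with bounded causal coefficients on a set of positive measure. Indeed, by (F4) such a relation would extend to $|z|>1$ minus the points $p_{st}$. Near $p_{st}$ the other functions are analytic, while $\varphi_{st}$ grows faster than any power as $z\uparrow p_{st}$. So the coefficient of each power of $\varphi_{st}$ vanishes identically, and induction finishes the argument.

Fix $\theta\in\mathcal X$. For a real array $a=(a_{st})$ let $g^a_s=\sum_ta_{st}\varphi_{st}$. Define $\theta_a$ by adding $g_s^a$ to each $f_s$ and, when $f_s=\Omega_{kl}$, also adding $(g^a_s)^*$ to $\Omega_{lk}$. The starred terms are causal. Thus $\theta_a$ satisfies a relation on $J$ exactly when the tuple $f+g^a$ does.

Suppose this happens for $a^0,\dots,a^m$, and that the matrix $(a^l_{st})_{l,t}$ is invertible for each $s$. Let $\mathbb K_z$ be the field generated by the numbers $a^l_{st}$ and by the values at $z$ of the coefficients of these $m+1$ relations. There are only countably many rational polynomials in these generators. So, for almost every $z\in J$, the relations remain nonzero and the $m(m+1)$ numbers $\varphi_{st}(z)$ are algebraically independent over $\mathbb K_z$.

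However, these numbers lie in the field generated over $\mathbb K_z$ by $f(z)$ and the $m+1$ dependent tuples. Its transcendence degree is at most
$$m+(m+1)(m-1)<m(m+1),$$
a contradiction. Hence the $(m+1)$-fold product of the set of bad arrays is Lebesgue null, and so is the set itself.

Therefore $\theta_a$ is transcendental for almost every $a$, which gives density. If all $p_{st}>1/\rho$, the shifts $\theta_a-\theta$ lie in the Cameron–Martin space of the Gaussian law. Quasi-invariance and Fubini's theorem give the last claim. $\square$

The following lemma is the central step. It concerns a single frequency.

**Lemma 3.** Let $G$ satisfy the core criterion. Let $(H,\Omega)$ and $(H',\Omega')$ be pairs of complex matrices with the zero patterns of $G$, where $\Omega,\Omega'$ are Hermitian and $I-H$, $I-H'$ are invertible. Put $M=(I-H')T$. Let $\mathbb K$ be the field generated over $\mathbb Q$ by the complex conjugates of the entries of $H$ and $H'$. Assume that

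- $M\Omega M^*=\Omega'$;
- all principal minors of $M$ are nonzero;
- the parameters of $(H,\Omega)$ are algebraically independent over $\mathbb K$.

Then $M_{ij}=0$ whenever $j\notin[i]$.

**Proof.** *Step 1: the hypotheses are symmetric.* The entries of $M^*$ lie in $\mathbb K$, and
$$(I-H')^{-1}\Omega'=\Psi M^*.$$
So $\Psi$ has entries in $\mathbb K(H',\Omega')$. From $(I-H)\Psi=\Omega$ we get
$$\Psi_{i,N(i)}=H_{i,pa(i)}\Psi_{pa(i),N(i)}.$$
By Lemma 1(b), $H$ and then $\Omega$ are rational functions of $\Psi$. Thus $\mathbb K(H',\Omega')$ has transcendence degree $m$ over $\mathbb K$, and the parameters of $(H',\Omega')$ are algebraically independent over $\mathbb K$. The principal minors of $M^{-1}$ are nonzero by Jacobi's identity. We may therefore exchange the two pairs, replacing $M$ by $M^{-1}$.

*Step 2: a dimension count.* Let $\mathbb L=\mathbb K(H)$. Suppose that a row vector $b\neq0$ lies in an $r$-dimensional subspace defined over $\mathbb L$, that $S\subseteq sib[\operatorname{supp}b]$, and that $(b\Omega M^*)_j=0$ for all $j\in S$. We claim that

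$$r\ge|S|+1. \tag{2}$$

Rescale $b$ so that $\operatorname{trdeg}\mathbb L(b)/\mathbb L\le r-1$. As $X$ ranges over all complex matrices with the pattern of $\Omega$, the vector $bX$ ranges over all vectors supported on $sib[\operatorname{supp}b]$. Since $(M^*)_{S,S}$ is invertible, the linear forms $X\mapsto(bXM^*)_j$, $j\in S$, are linearly independent.

So the parameters of $\Omega$ satisfy $|S|$ independent linear equations over $\mathbb L(b)$, while they are algebraically independent over $\mathbb L$. This forces $\operatorname{trdeg}\mathbb L(b)/\mathbb L\ge|S|$ and proves (2).

*Step 3: construction of a core.* Define
$$A(i)=N(i)\cap sib[\operatorname{supp}M_i],\qquad A'(i)=N(i)\cap sib[\operatorname{supp}(M^{-1})_i].$$
Then $M_i\in R_i(A(i))$, and $(M_i\Omega M^*)_j=\Omega'_{ij}=0$ for $j\in A(i)$. By (2) and Lemma 1(a), $d_i(A(i))\ge|A(i)|$. Hence $A(i)$ is tight at $i$. By Step 1, so is $A'(i)$.

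Let $j\in N(i)$. The independence of the parameters of $\Omega$ over $\mathbb K$ gives

$$(\Omega M^*)_{ij}\ne0\iff i\in A(j). \tag{3}$$

Complex conjugation permutes the parameters of $\Omega'$, so by Step 1 they are also independent over $\mathbb Q(H,H')$. Hence $(M^{-1}\Omega')_{ij}\ne0$ exactly when $j\in A'(i)$. Since $\Omega M^*=M^{-1}\Omega'$, the relation $A'$ is the transpose of the relation $A$.

Let $\hat A$ consist of the pairs $(\pi i,\pi j)$ with $j\in A(i)$ and $\pi$ preserving the twin classes. By Lemma 1(c,d), all rows of $\hat A$ and of its transpose are tight. By Lemma 1(c), $\hat A\cap\hat A^T$ is a core. It therefore contains only pairs of twins.

*Step 4: conclusion.* Fix $i$ and put $S=A(i)\setminus[i]$. Let $b$ be $M_i$ with its coordinates in $[i]$ set to zero.

Take $j\in S$ and $i'\in[i]$. Then $(i',j)\in\hat A$, and these nodes are not twins, so $i'\notin A(j)$. By (3), $(\Omega M^*)_{i'j}=0$. Consequently $(b\Omega M^*)_j=0$ for all $j\in S$. Also $S\subseteq sib[\operatorname{supp}b]$, because $S$ is disjoint from $[i]\cup sib(i)$.

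Put $S^+=S\cup([i]\setminus\{i\})$. The space $R_i(S^+)$ contains $M_i$. It also contains $1_{i'}=(I-H)_{i'}T$ for each $i'\in[i]$, since $i'$ has the same family and siblings as $i$. So $b$ lies in the subspace of $R_i(S^+)$ that vanishes on $[i]$. This subspace has dimension
$$1+d_i(S^+)-|[i]|\le|S|.$$
By (2), $b=0$. $\square$

We turn to local questions. A network is *regular* if, for each $i$, some minor of $\Psi_{pa(i),N(i)}$ of order $|pa(i)|$ has no zero on the unit circle.

**Lemma 4.** Let $\det\Psi_{X,Y}$ be symbolically nonzero. Then it has no zero on the circle for an open dense set of networks. It is also nonzero at some pair $(H_0,\Omega_0)$ of real constant matrices with the patterns of $G$ and with $\Omega_0$ symmetric positive definite. In particular, under the half-trek condition the regular networks are open and dense.

**Proof.** Openness is clear. Up to sign, $\det(I-H)\det\Psi_{X,Y}$ equals
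$$p_0=\det\big[(I-H)_{V,V\setminus X}\ \ \Omega_{V,Y}\big].$$
As long as an entry of $H$ occurs in the current polynomial, pass to its cofactor. When none occurs, setting $H=0$ shows that the polynomial is $\pm\det\Omega_{C,S}$ for some $C,S$. If $C\ne S$, take $k\in C\setminus S$ and pass to a nonzero cofactor of some $\Omega_{kl}$. The entry $\Omega_{lk}$ does not occur, because $k\notin S$.

Repeating this gives a chain $p_s=\pm v_sp_{s+1}+q_s$, in which $p_{s+1}$ and $q_s$ involve neither the entry $v_s$ nor its conjugate. The last member is, up to sign, a principal minor of $\Omega$, so it has no zero on the circle.

Start from a network with Laurent polynomial entries and go backwards along the chain. Suppose $p_{s+1}$ has no zero on the circle. Add $c_1z^{-1}+c_2z^{-2}$ to $v_s$, keeping $\Omega$ Hermitian. Then $p_s(z)=0$ exactly when $c_1z^{-1}+c_2z^{-2}$ equals a fixed smooth function of $z$. For $z\ne\pm1$ this determines the real pair $(c_1,c_2)$ smoothly, and for $z=\pm1$ it defines a line. So almost every small pair leaves $p_s$ without zeros. This proves density.

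The same induction with real constants gives $(H_0,\Omega_0)$. The last claim follows from Lemma 1(b). $\square$

The derivative of $\Phi$ at $\theta$ in the direction $(\delta,\varepsilon)\in\mathcal X$ is
$$D_\theta(\delta,\varepsilon)=T\big(\delta\Psi+\varepsilon+(\delta\Psi)^*\big)T^*.$$
Its kernel is therefore isomorphic to the space of admissible causal $\delta$ that solve the Riemann–Hilbert problem

$$(L\delta)_{ij}:=(\delta\Psi)_{ij}+\big((\delta\Psi)_{ji}\big)^*=0,\qquad j\in N(i). \tag{4}$$

Let $\nu(\theta)$ be the dimension of this space.

For $\psi\in\mathcal W$, the map sending a causal $u$ to the terms of $u\psi$ with nonnegative powers of $z$ is compact. Indeed, it has finite rank when $\psi$ is a Laurent polynomial, and it depends continuously on $\psi$. Hence

$$\text{strictly causal part of }(L\delta)_{ij}=(\delta\Psi)_{ij}+(\text{a compact operator applied to }\delta). \tag{5}$$

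**Lemma 5.** Assume the half-trek condition. Let $\Theta_0$ be the set of regular networks near which $\nu$ is constant. Then $\Theta_0$ is open and dense. A network $\theta\in\Theta_0$ is well-conditioned if $\nu(\theta)=0$, and it is not locally identifiable if $\nu(\theta)>0$.

**Proof.** At a regular network, (F2) recovers $\delta$ boundedly from the entries $(\delta\Psi)_{ij}$, $j\in N(i)$. With (5), this gives
$$\|v\|\le c\|D_\theta v\|+\|\mathcal Cv\|\qquad(v\in\mathcal X)$$
for a compact operator $\mathcal C$. So the kernel of $D_\theta$ is finite-dimensional, and $D_\theta$ is bounded below on a closed complement $\mathcal X_1$ of it.

The lower bound on $\mathcal X_1$ persists at nearby networks. Thus $\nu$ is upper semicontinuous. It is constant near any point that minimizes it over an open set of regular networks, so $\Theta_0$ is open and dense.

If $\nu(\theta)=0$, then $D_\theta$ is bounded below. Since $\Phi$ is continuously differentiable, (1) follows.

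Let $\theta\in\Theta_0$ have a kernel vector $v_0\ne0$. For $\eta$ near $\theta$, the kernel of $D_\eta$ meets $\mathcal X_1$ trivially and has dimension $\nu(\theta)$. It therefore contains exactly one vector $v(\eta)\in v_0+\mathcal X_1$. We have
$$D_\eta\big(v(\eta)-v(\eta')\big)=(D_{\eta'}-D_\eta)v(\eta').$$
With the lower bound on $\mathcal X_1$, this shows that $v$ is bounded and Lipschitz near $\theta$. Its integral curve through $\theta$ is nonconstant, and $\Phi$ is constant along it. $\square$

A core isolates a square subsystem of (4). Assume the half-trek condition and fix a core $F$. Put $U_i=sib[N(i)\setminus F(i)]$. By (F1), the symbolic left kernel of $T_{pa(i),U_i}$ has dimension $|F(i)|$. Let the rows of $W_i$ be a basis of it, chosen polynomial in the entries of $H$. Set
$$Z_i=W_iT_{pa(i),V},\qquad \Gamma_i=Z_i\,\Omega_{V,F(i)}.$$
The columns $N(i)\setminus F(i)$ of $Z_i\Omega$ vanish. So Lemma 1(b) shows that

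$$\det\Gamma_i=\sum_{|C|=|F(i)|}\det(Z_i)_{\cdot,C}\,\det\Omega_{C,F(i)} \tag{6}$$

is symbolically nonzero.

**Definition 8. (Balanced core).** A set $C$ is an *entry set* at $i$ if its term in (6) is symbolically nonzero. The core is *balanced* if $\sum_i1_{C_i}=\sum_i1_{F(i)}$ for every choice of entry sets $C_1,\dots,C_n$.

**Lemma 6.** At a network where no $\det\Gamma_i$ vanishes on the circle,

$$\nu(\theta)\ge\sum_i\operatorname{wind}\det\Gamma_i-|F|. \tag{7}$$

If $F$ is not balanced, the right-hand side is arbitrarily large on suitable nonempty open sets of networks.

**Proof.** Take $\delta_{i,pa(i)}=u_iW_i$ with $u_i$ strictly causal. The map $u\mapsto\delta$ is injective, because $(\delta\Psi)_{i,F(i)}=u_i\Gamma_i$. The equations (4) for pairs outside $F$ hold automatically.

By (5) and (F3), the map sending $u$ to the strictly causal parts of $(L\delta)_{ij}$, $j\in F(i)$, is Fredholm with index $\sum_i\operatorname{wind}\det\Gamma_i$. Since $(L\delta)_{ji}=((L\delta)_{ij})^*$, only $|F|$ constant terms remain to be set to zero. This proves (7).

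Suppose $F$ is not balanced. Choose entry sets with $g=\sum_i(1_{C_i}-1_{F(i)})\neq0$, and take $w\in\mathbb R^n$ close to $g$ with distinct subset sums $w(C)$. Replace each $C_i$ by the entry set of largest weight. The new vector $g$ has positive inner product with $w$, so it is still nonzero.

Take $H=\epsilon z^{-1}H_0$, with $H_0$ real and generic and $\epsilon>0$ small. Each symbolically nonzero minor of $Z_i$ is then a nonzero rational function of $\epsilon z^{-1}$, and it has no zero on the circle. Lemma 4, applied to the graph without links, shows that a generic real positive definite $\Omega_0$ with the required pattern has all its symbolically nonzero minors nonzero. For integers $\tau_k$ put
$$\Omega=\Delta\Omega_0\Delta^*,\qquad \Delta=\operatorname{diag}\big(t^{w_k}z^{-\tau_k}\big).$$
For large $t$ the term $C_i$ dominates (6) on the whole circle, uniformly in $\tau$. Therefore
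$$\sum_i\operatorname{wind}\det\Gamma_i=\text{const}+\sum_i\big(\tau(F(i))-\tau(C_i)\big)=\text{const}-\langle\tau,g\rangle .$$
This can be made arbitrarily large, and winding numbers are locally constant. $\square$

**Lemma 7.** Assume the half-trek condition, and suppose that no two siblings lie on a common loop. Then every pair in a balanced core is a pair of twins.

**Proof.** Balance forces each node $i$ to have a single entry set $C_i$. Every $c\in C_i$ is an ancestor of $i$ and lies outside $U_i$, since column $c$ of $Z_i$ is nonzero. Also $c\ne i$, since $c\in sib[F(i)]$.

Draw an arc from each $c\in C_i$ to $i$. By balance and the symmetry of $F$, every node $v$ has in-degree and out-degree $|F(v)|$. So every arc lies on a cycle, and $c$ and $i$ lie on a common loop of $G$. By hypothesis $c\in N(i)$, and then $c\notin U_i$ gives $c\in F(i)$. Thus $C_i=F(i)$.

Let $j\in F(i)$ and $k\in sib(j)$. By hypothesis $k\notin F(i)\cup\{i\}$. Since $j\notin U_i$, also $k\notin N(i)\setminus F(i)$. Hence $k\in sib(i)$. By symmetry, $sib(i)=sib(j)$ for all $j\in F(i)$.

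Suppose that column $k$ of $Z_i$ were nonzero for some $k\in sib(i)$. It could replace some $j$ in the column basis $F(i)$. Since $k\leftrightarrow j$, the result would be a second entry set, which is impossible. So the rows of $Z_i$ are supported on $F(i)\cup\{i\}$.

These rows and $1_i$ span $R_i(F(i))$, which has dimension $|F(i)|+1$. Hence $1_j\in R_i(F(i))$ for $j\in F(i)$. This means that row $j$ of $I-H$ is supported in $fa(i)$, that is, $fa(j)\subseteq fa(i)$. Symmetry gives equality. $\square$

## 4. MAIN RESULTS

The first theorem allows arbitrary confounding and arbitrary loops, each containing a delayed link as in Section 2.2. No bound is placed on the order or the gain of competing networks.

**Theorem 8.** Let $G$ satisfy the core criterion.

(a) Every transcendental network is identifiable. Identifiability therefore holds on a dense $G_\delta$ subset of $\Theta$, and almost everywhere on $\Theta$ for the Gaussian laws of Lemma 2.

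(b) The well-conditioned networks form an open dense subset of $\Theta$.

**Proof.** (a) Let $(H,\Omega)$ be transcendental, and let $(H',\Omega')$ have the same spectrum. Then $M=(I-H')T$ is invertible over $\mathcal W^+$ and $M\Omega M^*=\Omega'$. The undelayed links form an acyclic graph, so $M(\infty)$ is unit triangular in a suitable ordering. Thus the principal minors of $M$ are nonzero causal functions. By (F4), their zero sets on the circle are nowhere dense.

Consider a polynomial in the parameters of $(H^*,\Omega)$ whose coefficients are polynomials over $\mathbb Q$ in the entries of $H$ and $H'$. If some coefficient is a nonzero function, then by Definition 7 the zero set of this expression on the circle is closed and nowhere dense. There are countably many such polynomials.

By Baire's theorem, at a dense set of points $z$ the principal minors of $M(z)$ are nonzero and the parameters of $(H^*(z),\Omega(z))$ are algebraically independent over $\mathbb Q(H(z),H'(z))$. After complex conjugation, these are the hypotheses of Lemma 3. By continuity, $M$ is block diagonal with respect to the twin classes.

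On a twin class $Q$, both $\Omega_{Q,Q}$ and $\Omega'_{Q,Q}$ are diagonal. By (F2) they have diagonal spectral factors $S$ and $S'$. The matrix $O=S'^{-1}M_{Q,Q}S$ is causal, and so is $O^*=O^{-1}$. Hence $O$ is a constant orthogonal matrix. It is triangular at infinity, so it is diagonal.

Thus $M$ is diagonal. Comparing diagonals in $I-H'=M(I-H)$ gives $M=I$, so the two networks coincide. Lemma 2 gives the remaining assertions.

(b) The property is open by definition. If $\nu$ were positive at a point of $\Theta_0$, Lemma 5 would give a nonempty open set of non-identifiable networks, contradicting (a). So every network in the dense set $\Theta_0$ is well-conditioned. $\square$

The second theorem describes what happens outside the criterion.

**Theorem 9.** Let $G$ be any mixed graph.

(a) If the half-trek condition fails, no rational network is locally identifiable.

(b) If it holds and some core is not balanced, there is a nonempty open set of networks none of which is locally identifiable.

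(c) If it holds and all links are delayed, there is a nonempty open set of well-conditioned networks.

**Proof.** (a) By Lemma 1(b), some $\Psi_{pa(i),N(i)}$ has a nonzero left kernel over $\mathbb R(z)$. Clearing denominators gives a strictly causal polynomial matrix $\delta\ne0$, supported on the links into $i$, with $(\delta\Psi)_{i,N(i)}=0$. For small real $s$ put $M=I+s\,\delta T$. Then $(H-s\delta,\ M\Omega M^*)$ is a network on $G$ with the same spectrum.

(b) Lemma 6 gives a nonempty open set on which $\nu>0$. Intersect it with $\Theta_0$ and apply Lemma 5.

(c) By Lemmas 1(b) and 4, a generic real constant pair $(H_0,\Omega_0)$ gives full row rank to all the matrices $\Psi_{pa(i),N(i)}$. For small $\epsilon>0$ the network $(\epsilon z^{-1}H_0,\Omega_0)$ is then regular, and its $\Psi$ is causal.

In (4), the first term is strictly causal and the second is strictly anticausal. So both vanish, and $\delta=0$ by regularity. By upper semicontinuity $\nu=0$ nearby, and Lemma 5 applies. $\square$

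When all links are delayed, parts (a) and (c) show that the half-trek condition characterizes the graphs on which some nonempty open set of networks is locally identifiable. Generic identification requires more, and we can now characterize it.

**Theorem 10.** Suppose that no two siblings of $G$ lie on a common loop, as is the case for every acyclic graph. The following are equivalent.

1. $G$ satisfies the core criterion.
2. The networks that are both identifiable and well-conditioned contain a dense $G_\delta$ subset of $\Theta$.
3. The locally identifiable networks contain an open dense subset of $\Theta$.
4. The locally identifiable rational networks are dense in $\Theta$.

**Proof.** Theorem 8 gives $1\Rightarrow2$. Well-conditioning is an open property that implies local identifiability, so $2\Rightarrow3$. Rational networks are dense, so $3\Rightarrow4$.

Assume 4. By Theorem 9(a), the half-trek condition holds. By Theorem 9(b), every core is balanced. Lemma 7 then gives 1. $\square$

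The criterion quantifies over all cores, but it is easy to test.

**Proposition 11.** The core criterion can be decided with $O(n^4)$ maximum-flow computations on graphs with $O(n)$ vertices.

**Proof.** The half-trek condition needs one flow per node in the auxiliary graph, with unit vertex capacities. Assume that it holds.

Let $j\in Y\subseteq N(i)$. Delete the copy of $j$, and give infinite capacity to the copies of $N(i)\setminus Y$. The maximum flow becomes
$$\min_{j\in S\subseteq Y}\big(|S|-1+|pa(i)|-d_i(S)\big).$$
It is less than $|pa(i)|$ exactly when $j$ belongs to a tight subset of $Y$.

Start with $F$ equal to the set of all non-sibling pairs. Delete a pair $\{i,j\}$ whenever $j$ belongs to no tight subset of the current $F(i)$. No pair of any core is ever deleted. When the process stops, each $F(i)$ is a union of tight sets, so by Lemma 1(c) $F$ is the largest core. It remains to check whether its pairs are twins. There are $O(n^2)$ rounds, each with $O(n^2)$ flows. $\square$

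Finally, global uniqueness passes to nearby finite-order networks once the competitors are confined to a compact class.

**Corollary 12.** Let $\theta$ be identifiable and well-conditioned, and let $\mathcal K\subset\Theta$ be compact. There are a neighborhood $\mathcal U$ of $\theta$ and a constant $c$ such that (1) holds for all $\theta_1\in\mathcal U$ and $\theta_2\in\mathcal K$.

**Proof.** Let $\mathcal U_0$ be an open neighborhood on which (1) holds. On the compact set $\mathcal K\setminus\mathcal U_0$, the spectrum stays at distance at least $2\eta$ from $\Phi(\theta)$, for some $\eta>0$. Choose a bounded neighborhood $\mathcal U\subseteq\mathcal U_0$ on which the distance is less than $\eta$, and enlarge $c$. $\square$

For example, $\mathcal K$ may be defined by a summable envelope on the coefficients, an upper bound on $\|T\|$ and a positive lower bound on $\Omega$. The neighborhood $\mathcal U$ contains all sufficiently long truncations of $\theta$, and these are rational.

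## 5. APPLICATIONS AND EXAMPLES

### 5.1 A confounded cascade

The first example of Materassi and Salapaka (2014) is the cascade $1\to2\to3$ with $1\leftrightarrow3$. It satisfies the core criterion.

Now add $1\leftrightarrow2$, and let both links be delayed. The half-trek condition still holds, but the only unconfounded pair $\{2,3\}$ is a core. Problem (4) reads
$$\delta_{21}\Psi_{13}+(\delta_{32}\Psi_{22})^*=0,\qquad \Psi_{13}=\Omega_{13},\quad \Psi_{22}=\Omega_{22}+H_{21}\Omega_{12}.$$
At a regular network put $w=\operatorname{wind}\Psi_{13}+\operatorname{wind}\Psi_{22}$. By (F2), $\Psi_{13}/\Psi_{22}^*=z^wf/g^*$, and the equation becomes
$$z^wf\delta_{21}=-(g\delta_{32})^*.$$
The common value can be any combination of $z,\dots,z^{w-1}$. So $\nu=\max(w-1,0)$, and by Lemma 5 the network is locally identifiable exactly when $w\le1$.

Both cases occur on open sets. For instance, let $\Omega_{12}$ be small, and let $e_3$ contain a copy of $e_1$ delayed by $\tau$ steps, so that $\Omega_{13}$ is a multiple of $z^\tau$. Then $w=\tau$. On this graph, local identifiability depends on the delay of the confounding.

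### 5.2 More links than unconfounded pairs

Extend the cascade to $1\to2\to3\to4$, and let all pairs be confounded except $\{2,3\}$ and $\{3,4\}$. The half-trek condition holds, and the only set tight at node 3 is empty. So there is no nonempty core. By Theorem 8, two vanishing cross-spectra generically determine all three transfer functions.

With $q$ unconfounded pairs, a single frequency provides $q$ complex equations. A frequency-by-frequency method therefore cannot determine more than $q$ links.

To reach $2q-1$, take any connected undirected graph with $q\ge1$ edges as the set of unconfounded pairs. Give each of its nodes as many new private parents as its degree, except for one node, which gets one fewer. Let all other pairs be confounded. The half-trek condition holds. The tight sets at each node $i$ are $\emptyset$ and $N(i)$, except that only $\emptyset$ is tight at the special node. By connectedness there is no nonempty core, so all $2q-1$ links are generically identified.

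No acyclic graph satisfying the criterion has more links. Indeed, $|pa(i)|\le|N(i)|$ for all $i$, and equality at every node would make the set of all unconfounded pairs a core.

### 5.3 Confounding inside loops

Consider the loop $1\to2\to3\to1$ with $1\leftrightarrow2$. The half-trek condition holds, and only $\emptyset$ is tight at node 3. So Theorem 8 applies, although two siblings lie on a common loop.

In such graphs, however, the criterion need not be necessary. Take $1\leftrightarrow2$, $3\leftrightarrow4$, and all eight links between $\{1,2\}$ and $\{3,4\}$, all delayed. The four unconfounded pairs form a core of non-twins. Yet the spectral factorization argument in Theorem 8(a), with block diagonal factors and $M(\infty)=I$, shows that $M$ is block diagonal. Comparing diagonal blocks in $I-H'=M(I-H)$ gives $M=I$, so every network on this graph is identifiable.

## 6. CONCLUSIONS

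We have given a polynomial-time graphical criterion under which the spectrum generically determines every link of a causal linear network with confounded noises and delayed loops. The criterion is exact, in the sense of Theorem 10, whenever no two confounded nodes lie on a common loop. It can certify almost twice as many links as any frequency-by-frequency method, and outside it local identifiability can depend on winding numbers.

Theorems 8 and 9 leave one family undecided: graphs that satisfy the half-trek condition and whose cores are all balanced, but do not all consist of twins. By Lemma 7, every such graph has confounding inside a loop.
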